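\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\wk}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{A Universal Length Scale in the Optimal Regional Control\\ of an Alien Predator at Small Perimeter Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the region in which an alien predator should be removed, at rate $\gamma$, so as to minimize the damage over all time plus $\alpha$ times the area and $\beta$ times the perimeter of the region. The dynamics is a nonlinear prey-predator system in a heterogeneous planar habitat, with local or nonlocal predation. We assume positive predator mortality, an initial predator density in $H^1$, and exponential eradication when the whole habitat is treated. As $\beta\to0$, the optimal cost exceeds that of the best graded control by $(E_*+o(1))(\alpha\gamma/d)^{1/3}\beta^{2/3}$, where $d$ is the diffusivity of the predator and $E_*$ is an integral of the Ohta--Kawasaki ground state energy. When $E_*>0$, the optimal regions form a pattern on the scale $(\beta d/\alpha\gamma)^{1/3}$, which depends neither on the prey nor on the predation operator, and we find the limiting density of their boundary length.

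Under uniform positivity and boundedness assumptions on the data, we prove that $E_*>0$ for all large $\gamma$. Under the same assumptions, for large $\gamma$ and then small $\beta$, minimizing the mollified level set functional with infinite horizon gives regions whose cost exceeds the optimum by an arbitrarily large factor.
\end{abstract}

{\bf Keywords:} Regional control; prey-predator system; SIR system; Ohta--Kawasaki energy; level set method.

\section{Setting of the problem}

Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary, $Q=\Omega\times(0,+\infty)$ and $\Sigma=\partial\Omega\times(0,+\infty)$. A prey of density $h$ and a predator of density $p$ evolve according to
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_th-d_1\Delta h=r(x)h-\rho(x)h^2-\eta\,h\,Bp, & (x,t)\in Q,\\
\partial_tp-d\Delta p=-a(x)p+c_0h\,Bp-\gamma m(x)p, & (x,t)\in Q,\\
\partial_\nu h=\partial_\nu p=0, & (x,t)\in\Sigma,\\
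h(x,0)=h_0(x),\quad p(x,0)=p_0(x), & x\in\Omega.
\end{array}\right.
\end{equation}
The constants $d_1,d,c_0,\gamma$ are positive, $\eta\in\{0,1\}$, and the control $m$ belongs to
$$\U=\{m\in L^\infty(\Omega);\ 0\le m\le1\}.$$
For $\eta=1$ and $m=\chi_\omega$ this is the model of Ani\c ta, Capasso and Dimitriu \cite{ACD}, in which predators are removed at rate $\gamma$ in the region $\omega$. It also describes an SIR epidemic whose infectives are treated in $\omega$. The hypotheses of \cite{ACD} are the following.
\begin{itemize}
\item[{\bf(A1)}] $r,\rho,a,h_0,p_0\in L^\infty(\Omega)$, $r\ge r_0>0$, $\rho\ge\rho_0>0$, and $h_0,p_0$ are nonnegative and nonzero.
\item[{\bf(A2)}] The linear operator $B$ is bounded on $L^2(\Omega)$ and on $L^\infty(\Omega)$, and preserves nonnegativity.
\end{itemize}
They cover local predation, $By=cy$ (CASE 1), and nonlocal predation, $(By)(x)=\int_\Omega\kappa(x,x')y(x')\,dx'$ (CASE 2), with $c$ and $\kappa$ bounded and nonnegative. The kernel need not be symmetric.

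Without predators the prey converges uniformly to the positive solution $K$ of $-d_1\Delta K=rK-\rho K^2$, $\partial_\nu K=0$. By \cite[Appendix]{ACD}, the problem
$$-d\Delta\Psi+(a+\gamma m)\Psi-c_0K\,B\Psi=\lambda\Psi\ \text{ in }\Omega,\qquad\partial_\nu\Psi=0\ \text{ on }\partial\Omega,$$
has a principal eigenvalue $\lambda(m)$, with an eigenfunction in $H^2(\Omega)$ that is strictly positive on $\overline\Omega$. We assume throughout (A1), (A2) and
\begin{itemize}
\item[{\bf(A3)}] $a\ge a_0>0$, $p_0\in H^1(\Omega)$, and $\lambda(1)>0$.
\end{itemize}
The last condition means that treating the whole habitat eradicates the predator exponentially fast.

Given $\theta,\alpha,\beta>0$, put
$$F(m)=\theta\int_0^\infty\!\!\int_\Omega h\,Bp\,dx\,dt+\alpha\int_\Omega m\,dx\in[0,+\infty].$$
The regional control problem is
$$\text{Minimize }\ J_\beta(\omega)=F(\chi_\omega)+\beta\Per(\omega),\leqno{\bf(P_\beta)}$$
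over measurable $\omega\subset\Omega$, where $\Per(\omega)=|D\chi_\omega|(\Omega)$. For $\eta=1$ this is the nonlinear problem $(\tilde{\rm P})$ posed in \cite{ACD}. For $\eta=0$ and $h_0=K$ it is the simpler problem (P) which replaces it there.

Our aim is to find the optimal cost and the geometry of the optimal regions for small $\beta$. Two objects enter the answer. The first is the relaxed problem, in which the control may be graded:
$$F_*=\min_\U F,\qquad\M=\{m\in\U;\ F(m)=F_*\}.$$
We assume no convexity of $F$, and no uniqueness, nondegeneracy or regularity of its minimizers. The second object contains no biological parameter. For $f$ of zero mean on a square $S$, let $\|f\|_{-1}=\sup\{\int_Sf\phi;\ \|\nabla\phi\|_{L^2(S)}\le1\}$.
\medskip

\noindent{\bf Definition.} Let $s\in[0,1]$ and $S_L=(0,L)^2$. The {\it ground state energy} at area fraction $s$ is $e(s)=\inf_{L>0}e_L(s)$, where
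\begin{equation}\label{cell}
e_L(s)=L^{-2}\min\big\{\Per(E;S_L)+\|\chi_E-s\|_{-1}^2;\ E\subset S_L,\ |E|=sL^2\big\}.
\end{equation}

This is the sharp interface energy of Ohta and Kawasaki \cite{OK} for diblock copolymers. The function $e$ is continuous, and it vanishes exactly at $0$ and $1$ (see the Appendix). We set
$$E_*=\inf_{m\in\M}\int_\Omega e(m(x))\,dx,\qquad\ell=\Big(\frac{\beta d}{\alpha\gamma}\Big)^{1/3},$$
and write $\langle f\rangle_\delta(x)$ for the mean of $f$ over $\{x'\in\Omega;\ |x'-x|<\delta\}$.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)} and fix all the data except $\beta$.
\begin{itemize}
\item[\rm(i)] Problem $({\rm P}_\beta)$ has a solution for every $\beta>0$. Up to a null set, each solution is open and has a $C^1$ boundary inside $\Omega$. The corresponding $p$ decays exponentially in $L^\infty(\Omega)$.
\item[\rm(ii)] As $\beta\to0$,
\begin{equation}\label{law}
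\min J_\beta=F_*+\Big(\frac{\alpha\gamma}{d}\Big)^{1/3}\beta^{2/3}\,\big(E_*+o(1)\big).
\end{equation}
Moreover, $E_*>0$ if and only if $\M$ contains no characteristic function.
\item[\rm(iii)] Let $\beta_n\to0$, with corresponding lengths $\ell_n$, and let $J_{\beta_n}(\omega_n)\le\min J_{\beta_n}+o(\beta_n^{2/3})$. Pass to a subsequence such that $\chi_{\omega_n}\to m$ weakly$^*$. Then $m\in\M$, $\int_\Omega e(m)\,dx=E_*$, and
\begin{equation}\label{dens}
\ell_n\,|D\chi_{\omega_n}|\longrightarrow\tfrac23\,e(m(x))\,dx\quad\text{weakly as measures on }\overline\Omega.
\end{equation}
For any sequence of positive numbers $\delta_n\to0$ we have, in $L^1(\Omega)$,
\begin{equation}\label{scale}
\langle\chi_{\omega_n}\rangle_{\delta_n}-m\to0\ \text{ if }\ \frac{\delta_n}{\ell_n}\to\infty,\qquad
\langle\chi_{\omega_n}\rangle_{\delta_n}-\chi_{\omega_n}\to0\ \text{ if }\ \frac{\delta_n}{\ell_n}\to0.
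\end{equation}
\end{itemize}
\end{theorem}

Thus, in the zone $\{0<m<1\}$, treated and untreated ground alternate on the scale $\ell$. The prey, the operator $B$, the habitat and the initial data determine the fraction $m(x)$ to be treated, and they affect the limit \eqref{dens} only through this fraction. The reason is that predators shelter in the gaps of a fine pattern, which has the same effect as a small loss of treated area. Wherever the optimal control is graded, the marginal value of treated area equals its price $\alpha$, whatever the ecology may be.

The level set approach to regional control was developed in \cite{ACM1,ACM2,ACD}. It gives descent directions and numerical schemes, but no description of the global minimizers. Existence and regularity under a perimeter penalty, as in (i), follow a classical pattern \cite{AB}. When a population is to be maximized by a bilinear control, rapid oscillations are favourable at second order, and this makes the optimal controls bang-bang \cite{MNP}; their free boundaries are studied in \cite{FMP}. Here the same high frequency effect has the opposite sign. For the Ohta--Kawasaki energy itself, the exponent $2/3$ goes back to \cite{Mu,Ch}, one-dimensional problems with variable coefficients are treated in \cite{AM}, and the limit of \eqref{cell} is analysed in \cite{ACO}. Scaling laws for elastic design with a small perimeter cost are given in \cite{KW}. The new point is the reduction of a nonlinear, non-selfadjoint control problem to \eqref{cell}, with the sharp constant and without hypotheses on its relaxed minimizers.

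Theorem \ref{main} is proved in Section 2. In Section 3 we show that $E_*>0$ for large $\gamma$, under positivity assumptions on the data. Section 4 draws the consequences for the level set method, and Section 5 contains some further comments. Four auxiliary lemmas are proved in the Appendix.

\section{Proof of Theorem \ref{main}}

We give $\U$ the weak$^*$ topology, which is compact and metrizable, and denote convergence in it by $\wk$. We write $\|\cdot\|_j$ for the norm of $L^j$ and set $R=(I-\Delta)^{-1}$, with Neumann conditions. Note that $\beta/\ell=(\alpha\gamma/d)\ell^2$ is the factor multiplying $E_*$ in \eqref{law}.

By Lemma \ref{L1}, $F$ is lower semicontinuous, and it is finite exactly where $\lambda(m)>0$. For such $m$, the linearization of \eqref{sys} is governed by
$$\A_m(t)\binom\xi\zeta=\binom{d_1\Delta\xi+(r-2\rho h-\eta Bp)\xi-\eta hB\zeta}{d\Delta\zeta-(a+\gamma m)\zeta+c_0hB\zeta+c_0(Bp)\xi}.$$
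Let $(q_1,q)$ be the bounded solution, with Neumann conditions, of the adjoint system
\begin{equation}\label{adj}
\left\{\begin{array}{l}
-\partial_tq_1=d_1\Delta q_1+(r-2\rho h-\eta Bp)q_1+(\theta+c_0q)Bp,\\
-\partial_tq=d\Delta q-(a+\gamma m)q+B^*\big(h(\theta+c_0q-\eta q_1)\big),
\end{array}\right.
\end{equation}
and define
\begin{equation}\label{wG}
w_m=\int_0^\infty pq\,dt,\qquad\Phi_m=\alpha-\gamma w_m,\qquad G_m=d\Delta w_m-2\gamma mw_m.
\end{equation}
Lemma \ref{L2} gives locally uniform bounds for these objects, partly in terms of the norms $\|y\|_{+,Y}=\|e^{\lambda_0t}y\|_{L^2(0,\infty;Y)}$ with a small $\lambda_0>0$. It also shows that $w_m\in H^2(\Omega)$, and that weak$^*$ convergence of $m$ implies {\it strong} convergence of $G_m$ in $L^1(\Omega)$.

If $v=Rk$ and $\psi\in W^{1,4}(\Omega)$, testing the equation of $v$ with $\psi v$ gives
\begin{equation}\label{ibp}
\Big|\int_\Omega k\psi v-\int_\Omega\psi|\nabla v|^2\Big|\le C\|\psi\|_{W^{1,4}}\|v\|_{H^1}\|v\|_4.
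\end{equation}
We begin with an expansion of $F$ that remains valid for large, rapidly oscillating perturbations.

\begin{proposition}\label{expand}
Let $\lambda(m_*)>0$. For $m,m'$ in a small neighbourhood of $m_*$ in $\U$, put $k=m'-m$ and $v=Rk$. Then
$$\Big|F(m')-F(m)-\int_\Omega\Phi_mk-\frac{\gamma^2}d\int_\Omega w_{m_*}|\nabla v|^2\Big|\le C\|v\|_{H^1}\|v\|_4+o(1)\|v\|_{H^1}^2,$$
where $o(1)$ is bounded and tends to zero as $m,m'\wk m_*$.
\end{proposition}

\pf Let $(h',p')$ be the state for $m'$. The difference $y=(\xi,\zeta)=(h'-h,p'-p)$ satisfies $y(0)=0$ and
$$\partial_ty-\A_my=N-(0,\gamma kp'),\qquad N=(-\rho\xi^2-\eta\xi B\zeta,\ c_0\xi B\zeta).$$
Set $z=\zeta+\frac\gamma dvp'$. Since
$$(\partial_t-d\Delta)(vp')=d(k-v)p'+v(\partial_t-d\Delta)p'-2d\nabla v\cdot\nabla p',$$
the term $\gamma kp'$ cancels, and
$$(\partial_t-\A_m)(\xi,z)=N-(0,2\gamma\nabla v\cdot\nabla p')+f,\qquad\|f\|_{+,L^2}+\|z(0)\|_2\le C\|v\|_2.$$
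For $\phi\in H^1(\Omega)$,
$$\Big|\int_\Omega\phi\,\nabla v\cdot\nabla p'\Big|=\Big|\int_\Omega v(\nabla\phi\cdot\nabla p'+\phi\Delta p')\Big|\le C\|v\|_4\|p'\|_{H^2}\|\phi\|_{H^1}.$$
Also $\|N(t)\|_2\le C\|\xi\|_{L^\infty(Q)}\|y(t)\|_2$, and $\|\xi\|_{L^\infty(Q)}$ is as small as we wish by Lemma \ref{L2}(d). We apply Lemma \ref{L2}(b) on $(0,T)$, absorb the contribution of $N$, and let $T\to\infty$. This gives
\begin{equation}\label{corr}
\|(\xi,z)\|_{+,H^1}+\|\zeta\|_{+,L^2}\le C\|v\|_4.
\end{equation}
We have $h'Bp'-hBp=\xi Bp+hB\zeta+\xi B\zeta$. Hence \eqref{corr} and the duality formula \eqref{dual} give
$$F(m')-F(m)=\alpha\int_\Omega k-\gamma\iint_Qkp'q+O(\|v\|_4^2).$$
Substitute $p'=p-\frac\gamma dvp'+z$ and put $\tilde w=\int_0^\infty p'q\,dt$. The right-hand side becomes
$$\int_\Omega\Phi_mk+\frac{\gamma^2}d\int_\Omega k\tilde wv-\gamma\iint_Qkzq+O(\|v\|_4^2).$$
The third term is bounded by $C\|v\|_{H^1}\int_0^\infty\|z\|_{H^1}\|q\|_{H^2}\,dt\le C\|v\|_{H^1}\|v\|_4$. By Lemma \ref{L2}, $\tilde w$ is bounded in $H^2$ and tends to $w_{m_*}$ in $L^2$, hence uniformly, as $m,m'\wk m_*$. We conclude by \eqref{ibp}. \epf

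We say that $m$ is {\it subordinate} to a function $\Phi$ if $0\le m\le1$, $m=0$ a.e.\ on $\{\Phi>0\}$, and $m=1$ a.e.\ on $\{\Phi<0\}$. By Proposition \ref{expand}, $\Phi_m$ is the derivative of $F$ at $m$. Every $m\in\M$ is therefore subordinate to $\Phi_m$.
\medskip

\noindent{\it Proof of {\rm(i)}.} We have $J_\beta(\Omega)<\infty$, so compactness in $BV$ and Lemma \ref{L1} give a minimizer. Any minimizer $\omega$ has $\lambda(\chi_\omega)>0$, and $p$ decays exponentially by Lemma \ref{L2}(a). Since $\|Rk\|_{H^1}^2\le\|k\|_1$ when $|k|\le1$, Proposition \ref{expand} implies that $\beta\Per(\omega)\le\beta\Per(\omega')+C|\omega\triangle\omega'|$ whenever $|\omega\triangle\omega'|$ is small. A planar set with this property has an open representative whose boundary in $\Omega$ is of class $C^1$ \cite[Part III]{Mag}. \epf

For the lower bound it is not enough to expand at a relaxed minimizer. The minimizer may be degenerate, and the error in Proposition \ref{expand} may then be much larger than $\ell^2$. We expand instead at an auxiliary control which shares the low frequencies of the given one.

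\begin{proposition}\label{lower}
Let $\ell_n\to0$, $m_n\wk m$ and $F(m_n)\le F_*+O(\ell_n^2)$. Then $m\in\M$, and there are $v_n\in H^2(\Omega)$ such that $m_n+\Delta v_n\to m$ in $L^1(\Omega)$ and
$$F(m_n)-F_*\ge\frac{\alpha\gamma}d\int_\Omega W|\nabla v_n|^2-o(\ell_n^2),\qquad W=\max\Big\{\frac{\gamma w_m}\alpha,\frac12\Big\}.$$
\end{proposition}

\pf Lower semicontinuity gives $m\in\M$. Let $\bar m_n$ minimize
$$m'\longmapsto F(m')+\ell_n^{-1}\|R(m_n-m')\|_2^2$$
over $\U$, and put $k_n=m_n-\bar m_n$, $v_n=Rk_n$. Comparison with $m'=m_n$ shows that $\|v_n\|_2^2\le C\ell_n^3$. Thus $\bar m_n\wk m$ and $\|v_n\|_\infty\to0$. By optimality, $\bar m_n$ is subordinate to
$$\Phi_n=\Phi_{\bar m_n}-2\ell_n^{-1}Rv_n.$$
The last term is $O(\ell_n^{1/2})$ in $H^2$. By \eqref{wG} and Lemma \ref{L2}(d), $\Phi_n\to\Phi_m$ uniformly and
$$-\Delta(\Phi_n-\Phi_m)=\frac{2\gamma^2}dw_m(\bar m_n-m)+g_n,\qquad\|g_n\|_1\to0.$$
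Where $\bar m_n\ne m$, one of the two is positive, so $\Phi_n\le0$ or $\Phi_m\le0$. For large $n$ it follows that $\gamma w_m\ge\alpha/2$ there. Lemma \ref{L3} now gives $\bar m_n\to m$ in $L^1$. Consequently $m_n+\Delta v_n=\bar m_n+v_n\to m$ in $L^1$.

Subordination implies $\Phi_nk_n\ge0$, and so
$$\int_\Omega\Phi_{\bar m_n}k_n=\int_\Omega|\Phi_nk_n|+2\ell_n^{-1}\|v_n\|_2^2.$$
Put $X_n=\|v_n\|_{H^1}+\ell_n$. Then $\|v_n\|_4\le C\|v_n\|_2^{1/2}\|v_n\|_{H^1}^{1/2}=o(X_n)$, and Proposition \ref{expand} yields
$$F(m_n)-F_*\ge F(m_n)-F(\bar m_n)\ge\int_\Omega|\Phi_nk_n|+\frac{\gamma^2}d\int_\Omega w_m|\nabla v_n|^2-o(X_n^2).$$
The function $\psi=\alpha W-\gamma w_m$ belongs to $W^{1,4}$, and $\Phi_n\ge\alpha/4$ on its support for large $n$. By \eqref{ibp},
$$\int_\Omega\psi|\nabla v_n|^2\le C\|v_n\|_\infty\int_\Omega|\Phi_nk_n|+o(X_n^2).$$
This proves the required inequality with the error $o(X_n^2)$. As $W\ge1/2$, that inequality forces $X_n=O(\ell_n)$. \epf

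The next result is the matching upper bound. Its second part will be used in Section 4.

\begin{proposition}\label{upper}
For every $m\in\M$, as $\beta\to0$,
$$\min J_\beta\le F_*+\frac\beta\ell\Big(\int_\Omega e(m)+o(1)\Big).$$
Moreover, $\inf_{m'\in\U}\{F(m')+\beta|Dm'|(\Omega)\}=F_*+o(\beta/\ell)$.
\end{proposition}

\pf Write $\Phi=\Phi_m$ and $Z_0=\{\Phi=0\}$. Testing $\Delta\Phi$ with the truncation of $\Phi$ at $\pm\ell^2$ gives $\int_{\{|\Phi|<\ell^2\}}|\nabla\Phi|^2\le C\ell^2$. By the coarea formula and the Cauchy--Schwarz inequality,
$$\int_{\ell^2/2}^{\ell^2}\big(\Per\{\Phi>t\}+\Per\{\Phi<-t\}\big)\,dt\le C\ell\,|\{0<|\Phi|\le\ell^2\}|^{1/2}=o(\ell).$$
Choose $t\in(\ell^2/2,\ell^2)$ for which both perimeters are $o(1/\ell)$, and let $Z=\{x\in\Omega;\ |\Phi|\le t\}$. Then $|Z\setminus Z_0|\to0$.

Fix $L\ge1$ and cover the plane by a grid of squares of side $2L\ell$. Call a cell {\it good} if it lies in $Z$. Almost every $x\in Z_0$ is a density point of $\{\Phi=0,\nabla\Phi=0\}$ and a Lebesgue point of $|D^2\Phi|^2$ with value zero. On the cell $S$ containing such a point, the Poincar\'e and Sobolev inequalities give, for small $\ell$,
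$$\sup_S|\Phi|\le CL\ell\,\|D^2\Phi\|_{L^2(S)}=o(\ell^2).$$
Hence the part of $Z$ outside the good cells has measure $o(1)$.

We define $\omega$ cell by cell. In a good cell $S$, let $s_S$ be the mean of $m$. Place a minimizer for $e_L(s_S)$, dilated by $\ell$, in one quarter of $S$, and its mirror images in the other three. In any other cell take
$$\omega\cap S=S\cap\big(\{\Phi<-t\}\cup(Z\cap\{x_1<t_S\})\big),$$
with $t_S$ chosen so that $|\omega\cap S|=\int_{S\cap\Omega}m$.

Then $k=\chi_\omega-m$ vanishes outside $Z$. Split it as $k_1+k_2$, where $k_1=\chi_\omega-s_S$ in the good cells and $k_1=0$ elsewhere. The function $k_2$, extended by zero, has zero mean on each cell, and $\|k_2\|_2\to0$. Extending test functions to $H^1(\mathbb R^2)$ and using the Poincar\'e inequality on the cells, we get $\|Rk_2\|_{H^1}=o(\ell)$. Next, $\|Rk_1\|_{H^1}^2$ is at most the sum of $\|k_1\|_{-1}^2$ over the quarters of the good cells. The grid lines and the cuts $\{x_1=t_S\}$ have total length at most $C/(L\ell)$ in $\Omega$. With $v=Rk$, we obtain
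\begin{equation}\label{up}
\ell\Per(\omega)+\ell^{-2}\|v\|_{H^1}^2\le\sum_{S\ \rm good}|S|\,e_L(s_S)+\frac CL+o(1)\le\int_\Omega e_L(m)+\frac{C'}L+o(1).
\end{equation}
The last step uses Lebesgue's differentiation theorem, Lemma \ref{L4}(a) and Fatou's lemma. The constants $C,C'$ do not depend on $L$.

By symmetry, $k_1$ is orthogonal to affine functions on each cell. Thus $(v,\phi)_{H^1}=\int k\phi=o(\ell)$ for smooth $\phi$. So $v/\ell\to0$ weakly in $H^1$, and $\|v\|_4=o(\ell)$. Since $|k\Phi|\le\ell^2\chi_{Z\setminus Z_0}$, we have $\int\Phi k=o(\ell^2)$, and \eqref{ibp} gives $\int\Phi|\nabla v|^2=o(\ell^2)$. As $\gamma w_m=\alpha-\Phi$, Proposition \ref{expand} shows that
$$F(\chi_\omega)=F_*+\frac{\alpha\gamma}d\int_\Omega|\nabla v|^2+o(\ell^2).$$
The first claim follows from \eqref{up} and Lemma \ref{L4}(a), on letting $\ell\to0$ and then $L\to\infty$.

For the second claim take $m'=m+k_2$. It equals $s_S$ in the good cells and $\chi_\omega$ elsewhere. Hence $m'\in\U$ and $\ell|Dm'|(\Omega)\le C/L+o(1)$, while Proposition \ref{expand} gives $F(m')=F_*+o(\ell^2)$. \epf

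\noindent{\it Proof of {\rm(ii)} and {\rm(iii)}.} Let $\omega_n$ and $m$ be as in (iii). By Proposition \ref{upper}, we may apply Proposition \ref{lower} to $m_n=\chi_{\omega_n}$, and the measures $\ell_n|D\chi_{\omega_n}|$ and $\ell_n^{-2}|\nabla v_n|^2dx$ are bounded. Along a subsequence they converge weakly on $\overline\Omega$ to measures $\mu_1$ and $\mu_2$, and
\begin{equation}\label{sand}
\int d\mu_1+\int W\,d\mu_2\le\liminf\frac{J_{\beta_n}(\omega_n)-F_*}{\beta_n/\ell_n}\le\limsup\frac{J_{\beta_n}(\omega_n)-F_*}{\beta_n/\ell_n}\le E_*.
\end{equation}
We claim that
\begin{equation}\label{loc}
t\mu_1+t^{-2}\mu_2\ge e(m)\,dx\qquad\text{for every }t>0.
\end{equation}
We use the blow-up method of \cite{FM}. Let $x$ be a Lebesgue point of $m$ at which $\mu=t\mu_1+t^{-2}\mu_2$ has a finite density. Let $S^j$ be closed squares centred at $x$, with sides $\varrho_j\to0$. Choose $n=n_j$ so large that $L_j=\varrho_j/(t\ell_n)\ge j$, $\|\chi_{\omega_n}+\Delta v_n-m\|_1\le\varrho_j^3$, and
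$$t\ell_n|D\chi_{\omega_n}|(S^j)+(t\ell_n)^{-2}\int_{S^j}|\nabla v_n|^2\le\mu(S^j)+\varrho_j^3.$$
Rescale $S^j$ to $S_{L_j}$ and apply Lemma \ref{L4}(b), with $s=m(x)$, to the images of $\omega_n$ and of the field $-\nabla v_n/(t\ell_n)$. It shows that the density of $\mu$ at $x$ is at least $e(m(x))$, which proves \eqref{loc}.

On $\{\Phi_m=0\}$ we have $W=1$, and outside this set $e(m)=0$ a.e. So \eqref{loc} gives $\mu_1+W\mu_2\ge e(m)\,dx$. Since $\int e(m)\ge E_*$, this inequality and those in \eqref{sand} are equalities. Taking optimal regions along an arbitrary sequence $\beta_n\to0$, we obtain \eqref{law}. We also obtain $\int e(m)=E_*$. Thus the infimum $E_*$ is attained, and Lemma \ref{L4}(c) completes the proof of (ii).

It follows further that $\mu_1$ and $\mu_2$ have densities $f_1$ and $f_2$, with $f_1+f_2=e(m)$. By \eqref{loc}, for almost every $x$ the function $t\mapsto tf_1+t^{-2}f_2$ is minimal at $t=1$. Hence $f_1=2f_2=\frac23e(m)$. This limit does not depend on the last subsequence, and \eqref{dens} follows.

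Finally, let $\Omega_\delta$ be the set of points of $\Omega$ at distance greater than $\delta$ from $\partial\Omega$. The translation estimate in $BV$ and the divergence theorem on discs give
\begin{equation}\label{avg}
\|\langle f\rangle_\delta-f\|_{L^1(\Omega_\delta)}\le\delta|Df|(\Omega),\qquad\|\langle\Delta v\rangle_\delta\|_{L^1(\Omega_\delta)}\le\frac2\delta\|\nabla v\|_1.
\end{equation}
We know that $\Per(\omega_n)=O(1/\ell_n)$, $\|\nabla v_n\|_2=O(\ell_n)$ and $\chi_{\omega_n}+\Delta v_n\to m$ in $L^1$. So \eqref{avg} implies \eqref{scale}. \epf

\section{Regional control with a large elimination rate}

We now show that the case $E_*>0$ occurs for a wide class of data. In this section we also assume
\begin{itemize}
\item[{\bf(A4)}] $B^*1\in L^\infty(\Omega)$, and $h_0$, $p_0$, $B^*1$ are bounded below by positive constants.
\end{itemize}
Here $B^*1=c$ in CASE 1 and $(B^*1)(x')=\int_\Omega\kappa(x,x')\,dx$ in CASE 2. Observe that $\lambda(1)=\lambda(0)+\gamma$ is automatically positive for large $\gamma$.

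\begin{theorem}\label{frag}
Assume {\rm(A1)--(A4)} and fix all the data except $\gamma$. There are $c,C>0$ such that, as $\gamma\to\infty$ and uniformly in $m\in\M$,
$$F_*\le C\gamma^{-1/2},\qquad\int_\Omega m\ge c\gamma^{-1/2},\qquad|\{m\ge1/2\}|=o(\gamma^{-1/2}).$$
In particular, for each sufficiently large $\gamma$ we have $E_*>0$, and the perimeter of the optimal regions is asymptotic to $\frac23E_*(\alpha\gamma/\beta d)^{1/3}$ as $\beta\to0$.
\end{theorem}

\pf Put $\eps=\gamma^{-1/2}$. All constants below are independent of $\gamma$ and $m$, and $\asymp$ denotes two-sided bounds with such constants. Let $P_t=e^{td\Delta}$ be the Neumann heat semigroup. For $t\le1$ its kernel is at most $C/t$, and it is at least $c/t$ when $|x-x'|\le2\sqrt t$ (see \cite{GS}).

{\it Step 1. The lifetime of a predator.} The constant control $m\equiv\eps$ gives $\|p(t)\|_\infty\le Ce^{(C-1/\eps)t}$. Thus $F_*\le C\eps$.

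For any $m\in\U$ let $A=-d\Delta+a+\gamma m$ and $\tau=A^{-1}1=\int_0^\infty e^{-tA}1\,dt$. We have $p\ge ce^{-tA}1$, and $h\ge c$ for $t\le1$. Also $\tau\le(1-e^{-a_0})^{-1}\int_0^1e^{-tA}1\,dt$. Using (A4) and the inequality $(A^{-1}1,1)(A1,1)\ge|\Omega|^2$, we find
\begin{equation}\label{dam}
F(m)\ge c\int_\Omega\tau\ge\frac{c'}{1+\gamma\int_\Omega m}.
\end{equation}
From now on $m\in\M$, so that $\int\tau+\int m\le C\eps$. The equation $A\tau=1$ gives
\begin{equation}\label{tau}
\tau+\int_0^tP_{t'}\big((a+\gamma m)\tau\big)\,dt'=P_t\tau+t.
\end{equation}
The choice $t=\sqrt\eps$ shows that $\bar\tau=\|\tau\|_\infty\le C\sqrt\eps$. Since $e^{-tA}1$ is nonincreasing in $t$, it is at most $1/2$ at $t=2\bar\tau$. Hence $e^{-tA}1\le2e^{-ct/\bar\tau}$. For small $\eps$, Gronwall's lemma gives $\|p(t)\|_\infty\le Ce^{-c't/\bar\tau}$, and then $h\ge c$ on $Q$ by \eqref{prey}.

{\it Step 2. The size of $w_m$.} We have $\int_0^\infty p\,dt=A^{-1}(p_0+c_0\int_0^\infty hBp\,dt)\asymp\tau$. The evolution generated by $d_1\Delta+r-2\rho h-\eta Bp$ is exponentially stable, by the proof of Lemma \ref{L2}(b). Its norm in $L^\infty$ over a time $t$ is at most $e^{\|r\|_\infty t}$. Integrating \eqref{adj} from $t=+\infty$, we therefore get, with norms taken over $Q$,
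$$\|q_1\|_\infty\le C\bar\tau(1+\|q\|_\infty),\qquad\|q\|_\infty\le C\bar\tau(1+\|q\|_\infty+\|q_1\|_\infty).$$
Both norms are thus $O(\bar\tau)$. It follows that $-\partial_tq+Aq\asymp1$, so $q\asymp\tau$ and $w_m\asymp\tau^2$.

As $m$ is subordinate to $\alpha-\gamma w_m$, we have $\tau\ge c\eps$ on $\{m>0\}$ and $m=1$ on $\{\tau>C\eps\}$. On the latter set $d\Delta\tau\ge\gamma\tau-1>0$, and testing with $(\tau-C\eps)_+$ shows that it is empty. Therefore
$$0\le q\le C\tau\le C'\eps,\qquad\|p(t)\|_\infty\le Ce^{-ct/\eps}.$$
The identity $\int(a+\gamma m)\tau=|\Omega|$ now gives $\int m\ge c\eps$.

{\it Step 3. The set $E=\{m\ge1/2\}$ is sparse.} On $E$ we have $\gamma m\tau\ge c/\eps$. So \eqref{tau} with $t=\eps$ gives $\int_0^\eps P_t\chi_E\,dt\le C\eps^2$. Using the lower bound on the kernel for $\eps^2\le t\le\eps$, we obtain $|E\cap S|\le C\eps^2/|\log\eps|$ for each square $S$ of side $\eps$. Extend $\phi\in H^1(\Omega)$ to the plane, boundedly in $L^2$ and in $H^1$. H\"older's inequality and the embedding $H^1\subset L^4$ on a grid of such squares give
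\begin{equation}\label{sparse}
\int_E\phi^2\le C|\log\eps|^{-1/2}\big(\|\phi\|_2^2+\eps^2\|\nabla\phi\|_2^2\big).
\end{equation}

{\it Step 4. The measure of $E$.} Let $I_j=(j\eps,(j+1)\eps)$, $j\ge0$. Multiplying the equations of $p$ and $q$ by $p$ and $q$ respectively, we get
$$\int_{I_j}\|\nabla p\|_2^2\,dt\le Ce^{-cj},\qquad d\int_{I_j}\|\nabla q\|_2^2\,dt\le\int_{I_j}(Aq,q)\,dt\le C\eps^2.$$
Multiply the equation of $q$ by $-\partial_tq$ times a cutoff which equals $1$ on $I_j$ and decreases linearly to $0$ on $I_{j+1}$. This gives $\int_{I_j}\|\partial_tq\|_2^2\,dt\le C\eps$. Since $\|\gamma mq\|_2^2\le C/\eps$, elliptic regularity yields $\int_{I_j}\|q\|_{H^2}^2\,dt\le C$. By \eqref{sparse}, $\int_{I_j}\int_E|\nabla q|^2=o(\eps^2)$ uniformly in $j$. Summing over $j$ and using $|E|\le C\eps$, we find
$$\int_0^\infty\!\!\int_E|\nabla p||\nabla q|=o(\eps),\qquad\int_0^\infty\!\!\int_Ep\,|\partial_tq|\le C\eps|E|^{1/2}=o(\eps).$$
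The other terms in formula \eqref{G} for $G_m$ are $O(\eps)$ pointwise. Hence $\int_E|G_m|=o(\eps)$.

Up to null sets, $\{\gamma w_m>\alpha\}\subset E\subset\{\gamma w_m\ge\alpha\}$. So $\int_E\Delta w_m\le0$ by \eqref{kato}, and
$$\alpha|E|\le\int_E2\gamma mw_m=\int_E(d\Delta w_m-G_m)\le o(\eps).$$
If $m$ were a characteristic function we would have $|E|=\int m\ge c\eps$. This is impossible for large $\gamma$, and Theorem \ref{main} gives the last assertion. \epf

\section{Computational issues}

The algorithm of \cite{ACD} represents the region as $\{\varphi>0\}$ and replaces its characteristic function by $H_\sigma(\varphi)$, where $H_\sigma(s)=\frac12+\frac1\pi\arctan\frac s\sigma$. With an infinite time horizon, the functional to be decreased is
$$J_{\beta,\sigma}(\varphi)=F(H_\sigma(\varphi))+\beta\int_\Omega H_\sigma'(\varphi)|\nabla\varphi|\,dx,\qquad\varphi\in C^\infty(\overline\Omega).$$
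Functionals of this form are total variation relaxations. In two-phase image segmentation, thresholding a relaxed minimizer gives an optimal set \cite{CEN}. In regional control this fails, however small $\sigma$ is.

\begin{theorem}\label{ls}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[\rm(i)] The value $\inf J_{\beta,\sigma}$ does not depend on $\sigma>0$, and it equals $F_*+o(\beta^{2/3})$ as $\beta\to0$.
\item[\rm(ii)] Let $\beta_n\to0$, $\sigma_n>0$ and $J_{\beta_n,\sigma_n}(\varphi_n)\le\inf J_{\beta_n,\sigma_n}+o(\beta_n^{2/3})$. Then a subsequence of $H_{\sigma_n}(\varphi_n)$ converges in $L^1(\Omega)$ to an element of $\M$.
\item[\rm(iii)] Assume also {\rm(A4)}. For every $M>0$ there is $\gamma_M$ such that, for each $\gamma\ge\gamma_M$, every sequence as in {\rm(ii)} satisfies
$$\liminf_{n\to\infty}\frac{J_{\beta_n}(\{\varphi_n>0\})}{\min J_{\beta_n}}\ge M.$$
\end{itemize}
\end{theorem}

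\pf For every $\sigma$, the function $m=H_\sigma(\varphi)$ ranges over all smooth maps $\overline\Omega\to(0,1)$, and $J_{\beta,\sigma}(\varphi)=F(m)+\beta|Dm|(\Omega)$. Any element of $\U\cap BV$ is an $L^1$ limit of such maps, with convergence of the total variations. Since $F$ is continuous wherever it is finite, (i) follows from Proposition \ref{upper}.

In (ii), the functions $m_n=H_{\sigma_n}(\varphi_n)$ satisfy $F(m_n)=F_*+o(\ell_n^2)$ and $|Dm_n|(\Omega)=o(1/\ell_n)$. Pass to a subsequence with $m_n\wk m$. Proposition \ref{lower} gives $m\in\M$ and $\|\nabla v_n\|_2=o(\ell_n)$. Then \eqref{avg} with $\delta=\ell_n$ gives $m_n\to m$ in $L^1$.

For (iii), note that $\{\varphi_n>0\}=\{m_n>1/2\}$. Applying (ii) to arbitrary subsequences and using Theorem \ref{frag}, we get
$$\limsup_{n\to\infty}|\{\varphi_n>0\}|\le\sup_{m\in\M}|\{m\ge1/2\}|=o(\gamma^{-1/2}).$$
By \eqref{dam}, $\liminf J_{\beta_n}(\{\varphi_n>0\})\ge c/(1+o(\gamma^{1/2}))$. On the other hand, $\min J_{\beta_n}\to F_*\le C\gamma^{-1/2}$. \epf

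\noindent{\bf Remark.} The function $H_\sigma(\varphi)$ should be read as the local fraction of ground to be treated. Proposition \ref{upper} turns any $m\in\M$ into a region with cost $F_*+O(\beta^{2/3})$, and this region attains \eqref{law} if $\int e(m)=E_*$. When $E_*>0$, \eqref{scale} shows that a mesh must resolve the length $\ell$ in order to represent an optimal region.

\section{Final remarks}

Testing \eqref{cell} with a strip gives $e_L(s)\le L^{-1}+L^2s^2(1-s)^2/3$, whence $e(s)\le(\frac32s(1-s))^{2/3}$. Thus $E_*\le(3/8)^{2/3}|\Omega|$ for all data satisfying (A1)--(A3). We have not determined whether the optimal pattern at a given fraction $s$ consists of strips, discs or other shapes. That is a question about \eqref{cell}; see \cite{Re} for recent work on strips.

Theorem \ref{main} also gives the price of a limit on the perimeter. If $E_*>0$, then as $\Lambda\to\infty$,
$$\min\{F(\chi_\omega);\ \Per(\omega)\le\Lambda\}=F_*+\Big(\frac4{27}+o(1)\Big)\frac{\alpha\gamma E_*^3}{d\,\Lambda^2}.$$
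For the lower bound, choose $\beta$ so that $\ell=2E_*/(3\Lambda)$ and use $F(\chi_\omega)\ge\min J_\beta-\beta\Lambda$. For the upper bound, take the optimal regions corresponding to $(1+\delta)\ell$, which are admissible for large $\Lambda$ by \eqref{dens}, and let $\delta\to0$.

All limits in $\beta$ were taken at fixed $\gamma$, and we give no rate for the remainder in \eqref{law}. Theorem \ref{ls} concerns almost minimizers of the mollified functional with infinite horizon. It makes no claim about the iterates of a particular scheme.

\section{Appendix}

System \eqref{sys} has a unique nonnegative solution, and the comparison principle holds for each of its equations, as in \cite{ACD}. In particular $h$ lies below the predator-free solution, and $p\le Ce^{Ct}$. The heat semigroup has norm at most $Ct^{-1/2}$ from $L^1$ to $L^2$ and from $L^2$ to $L^\infty$ for $t\le1$. By Duhamel's formula and Gronwall's lemma, a solution $y$ of a heat equation perturbed by operators uniformly bounded on $L^2$ therefore satisfies
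\begin{equation}\label{smooth}
\|y(t+1)\|_\infty\le C\|y(t)\|_1.
\end{equation}
We also need a lower bound for the prey. Choose $z(1)\ge0$, independently of $m$ and $\gamma$, such that $h(\cdot,1)\ge K/(1+z(1))$. Then
\begin{equation}\label{prey}
h\ge\frac K{1+z(t)}\quad\text{for }t\ge1,\qquad\text{where }\ z'=-(\rho_0\min K)z+\|Bp(t)\|_\infty(1+z),
\end{equation}
because $K/(1+z)$ is a subsolution of the first equation in \eqref{sys}. If $\|p(t)\|_\infty$ is integrable, then $z$ is bounded in terms of its integral, $z$ is integrable, and $z\to0$.

\begin{lemma}\label{L1}
$F$ is lower semicontinuous on $\U$, and $F(m)<\infty$ if and only if $\lambda(m)>0$.
\end{lemma}

\pf Let $m_n\wk m$. The right-hand sides in \eqref{sys} are bounded on $\Omega\times(0,T)$. After subtracting the heat flows of $h_0$ and $p_0$, the states are therefore precompact in $C(\overline\Omega\times[0,T])$. By uniqueness they converge uniformly to the state for $m$. So $F$ is the supremum over $T$ of continuous functions.

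Suppose that $F(m)<\infty$. Integrating the predator equation and using $a\ge a_0$, we get $p\in L^1(Q)$. By \eqref{smooth}, $\|p(t)\|_\infty$ is integrable. Hence $h\ge K-Kz$ with $z\in L^1(1,\infty)$. Let $\Psi$ be the principal eigenfunction. As $B\Psi\le C\Psi$ and $p(\cdot,1)\ge c\Psi$, comparison gives
$$p(\cdot,t)\ge c\exp\Big(-\lambda(m)(t-1)-C\int_1^tz\Big)\Psi,\qquad t\ge1.$$
Since $p\in L^1(Q)$, we must have $\lambda(m)>0$. The converse follows from part (a) of the next lemma. \epf

\begin{lemma}\label{L2}
Let $\lambda(m_*)>0$. There are $\lambda_0,C>0$ such that {\rm(a)--(c)} hold uniformly for $m$ in a neighbourhood of $m_*$ in $\U$, and {\rm(d)} holds at $m_*$.
\begin{itemize}
\item[\rm(a)] $\|p(t)\|_\infty\le Ce^{-2\lambda_0t}$, $\|p\|_{+,H^2}\le C$, and $\|h(t)-K\|_\infty\to0$ as $t\to\infty$.
\item[\rm(b)] If $\partial_ty=\A_my+f$, then $\|y\|_{+,H^1}\le C(\|y(0)\|_2+\|f\|_{+,(H^1)^*})$. The same estimate holds on every interval $(0,T)$.
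\item[\rm(c)] System \eqref{adj} has exactly one solution bounded in $L^2(\Omega)^2$. Its norms in $L^\infty(Q)$ and in $L^2(t,t+1;H^2)\cap H^1(t,t+1;L^2)$, $t\ge0$, are at most $C$. Moreover $\|w_m\|_{H^2}\le C$ and $\partial_\nu w_m=0$. If $y=(\xi,\zeta)$ is as in {\rm(b)}, with $y(0)=0$ and $\|f\|_{+,L^2}<\infty$, then
\begin{equation}\label{dual}
\theta\iint_Q(\xi Bp+hB\zeta)=\iint_Q(q_1,q)\cdot f.
\end{equation}
\item[\rm(d)] As $m\wk m_*$, we have convergence to the corresponding objects for $m_*$ of $(h,p)$ in $L^\infty(Q)$, of $F(m)$, of $q$ in $L^2(0,T;H^1)$ for all $T$, of $w_m$ in $C(\overline\Omega)$, and of $G_m$ in $L^1(\Omega)$.
\end{itemize}
\end{lemma}

\pf (a) Let $\Psi$ be the principal eigenfunction for $m_*$ and put $\Psi_m=\Psi-\frac\gamma dR((m-m_*)\Psi)$. As $R:L^2\to C(\overline\Omega)$ is compact, $\Psi_m\to\Psi$ uniformly when $m\wk m_*$. A direct computation gives
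$$-d\Delta\Psi_m+(a+\gamma m)\Psi_m-c_0(K+\delta)B\Psi_m=\lambda(m_*)\Psi+O(\|\Psi_m-\Psi\|_\infty+\delta)\ge\tfrac12\lambda(m_*)\Psi_m$$
for small $\delta>0$ and $m$ near $m_*$. We have $h\le K+\delta$ after a time independent of $m$. So $p$ decays exponentially by comparison, as in \cite[Section 2]{ACD}. Then \eqref{prey} gives $h\to K$ uniformly. The bound in $H^2$ follows from $p_0\in H^1$ and maximal $L^2$ regularity applied to $e^{\lambda_0t}p$.

(b) Replacing $(h,p)$ by $(K,0)$ in $\A_m(t)$ gives a triangular operator $\A_m(\infty)$. Its diagonal entries have the strict positive supersolutions $K$ and $\Psi_m$. Their semigroups thus decay exponentially in $L^\infty$, and in $L^2$ by \eqref{smooth}, uniformly in $m$. The same then holds for $\A_m(\infty)$. By (a), the $L^2$ operator norm of $\A_m(t)-\A_m(\infty)$ is bounded and tends to zero uniformly. After decreasing $\lambda_0$, Gronwall's lemma shows that the evolution operators of $\A_m(t)$ satisfy $\|U(t',t)\|\le Ce^{-2\lambda_0(t'-t)}$.

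Let $y^0$ solve $\partial_ty^0={\rm diag}(d_1,d)\Delta y^0-2\lambda_0y^0+f$ with $y^0(0)=y(0)$. The energy inequality gives the required bound for $y^0$. The difference $y-y^0$ solves the equation in (b) with zero initial value and a source bounded by $C\|y^0(t)\|_2$ in $L^2$. Duhamel's formula bounds $\|y-y^0\|_{+,L^2}$, and the energy inequality then bounds its gradient. For an interval $(0,T)$, replace $f$ by zero after time $T$.

(c) By the decay of $U$, the only bounded solution is
$$(q_1,q)(t)=\theta\int_t^\infty U(t',t)^*(Bp,B^*h)(t')\,dt',$$
and \eqref{dual} follows from Fubini's theorem. The terms of order zero in \eqref{adj} are bounded in $L^\infty(0,\infty;L^2)$. Smoothing and maximal regularity on $(t,t+2)$ give the bounds on $(q_1,q)$. The assertions about $w_m$ follow because $H^2(\Omega)$ is an algebra.

(d) The convergence of $(h,p)$ and $F$ follows from (a) and the first paragraph of the proof of Lemma \ref{L1}. By the Aubin--Lions lemma and the uniqueness in (c), $p$, $q_1$ and $q$ converge in $L^2(0,T;H^1)\cap C([0,T];L^2)$. Hence $w_m$ converges in $L^2$, and uniformly by (c).

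Expanding $\Delta(pq)$ with \eqref{sys} and \eqref{adj}, and integrating by parts in time, we get
\begin{equation}\label{G}
\begin{split}
G_m={}&2aw_m-p_0q(\cdot,0)+\int_0^\infty\big(2d\nabla p\cdot\nabla q-2p\,\partial_tq\big)\,dt\\
&-\int_0^\infty\Big(c_0qhBp+pB^*\big(h(\theta+c_0q-\eta q_1)\big)\Big)\,dt.
\end{split}
\end{equation}
The integrals over $(T,\infty)$ are uniformly small in $L^1(\Omega)$ for large $T$. On $(0,T)$ the convergence is clear except for the term $p\,\partial_tq$. Let $p_*,q_*$ correspond to $m_*$. For $\phi\in C_c^\infty(\Omega\times(0,T))$,
$$\int_0^T(p\,\partial_tq-p_*\partial_tq_*)\,dt=\int_0^T\big((p-p_*)\partial_tq+(p_*-\phi)\partial_t(q-q_*)-(q-q_*)\partial_t\phi\big)\,dt.$$
The upper limit of the $L^1(\Omega)$ norm of this function is at most $C\|p_*-\phi\|_{L^2(\Omega\times(0,T))}$, which can be made arbitrarily small. \epf

The next lemma is a form of the $L^1$ contraction principle of Brezis and Strauss \cite{BS}. The domain is $\Omega$ or a square. Recall that if $\psi\in H^2$ and $\partial_\nu\psi=0$, then
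\begin{equation}\label{kato}
\int_{\{\psi>0\}}\Delta\psi\le0,\qquad\Delta\psi=0\ \text{ a.e.\ on }\{\psi=0\}.
\end{equation}
The inequality follows by testing with $\min\{1,\psi_+/\delta\}$ and letting $\delta\to0$.

\begin{lemma}\label{L3}
For $i=1,2$, let $m_i$ be subordinate to $\Phi_i\in H^2$, with $\partial_\nu\Phi_i=0$. Suppose that $-\Delta(\Phi_1-\Phi_2)=c(x)(m_1-m_2)+g$, where $c$ is bounded and $c\ge c_1>0$ on $\{m_1\ne m_2\}$. Then $c_1\|m_1-m_2\|_1\le\|g\|_1$.
\end{lemma}

\pf Let $\psi=\Phi_1-\Phi_2$. On $\{\psi\ne0\}$ we have $(m_1-m_2)\,{\rm sign}\,\psi=-|m_1-m_2|$. Applying \eqref{kato} to $\pm\psi$, we get $\int_{\{\psi\ne0\}}c|m_1-m_2|\le\int_{\{\psi\ne0\}}|g|$. On $\{\psi=0\}$ we have $c|m_1-m_2|=|g|$ a.e. \epf

The last lemma concerns \eqref{cell}. By compactness in $BV$, the minimum there exists and $e_L$ is lower semicontinuous. Alberti, Choksi and Otto \cite{ACO} proved that boundary conditions do not affect the limit as $L\to\infty$. We need a version that also tolerates an error in $L^1$, and we prove it directly.

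\begin{lemma}\label{L4}
{\rm(a)} We have $e_L(s)\to e(s)$ as $L\to\infty$, $e_L\le8$ for $L\ge1$, and $\limsup_{s'\to s}e_L(s')\le e_L(s)+1/L$.

{\rm(b)} Let $L_n\to\infty$ and $E_n\subset S_{L_n}$. Let $b_n$ be vector fields with $b_n,\dv b_n\in L^2(S_{L_n})$ and $\|\chi_{E_n}-s-\dv b_n\|_1=o(L_n^2)$. Then
$$\liminf L_n^{-2}\big(\Per(E_n;S_{L_n})+\|b_n\|_2^2\big)\ge e(s).$$

{\rm(c)} The function $e$ is continuous, $e(0)=e(1)=0$, and $e>0$ on $(0,1)$.
\end{lemma}

\pf (a) Reflection gives $e_{jL}\le e_L$ for integers $j\ge1$, and dilation gives $e_{tL}\le t^2e_L$ for $t\ge1$. Together with $e_1\le2$, this proves the first two claims. A subset of a square can be given any prescribed area by adding or removing the part of the square where $x_1<t$, for a suitable $t$. We call this a {\it cut}. It increases the perimeter by at most the side of the square, and the measure of the symmetric difference equals the change of area. This proves the third claim.

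(b) We may assume that $0<s<1$ and that the energies are $O(L_n^2)$. We drop the index $n$. Put $\phi=\min\{1,L^{-1/2}{\rm dist}(x,\partial S_L)\}$ and $f=s+\dv(\phi b)$. Then $f$ has mean $s$, and $\|f-s\|_{-1}\le\|b\|_2$. From
$$f-\chi_E=\phi\,(s+\dv b-\chi_E)+(1-\phi)(s-\chi_E)+\nabla\phi\cdot b$$
we get $\|f-\chi_E\|_1=o(L^2)$.

Let $\tilde m$ be the projection of $f$, for the norm $\|\cdot\|_{-1}$, onto the convex set of functions with values in $[0,1]$ and mean $s$. This set contains the constant $s$, so $\|\tilde m-s\|_{-1}\le\|b\|_2$. Let $u\in H^2(S_L)$ solve $-\Delta u=\tilde m-f$, $\partial_\nu u=0$. The function $\tilde m$ minimizes $m'\mapsto\int um'$ over the same set. After adding a constant to $u$, it is therefore subordinate to $u$. Since $\chi_E$ is subordinate to $0$, Lemma \ref{L3} gives
$$\|\tilde m-\chi_E\|_1\le\|f-\chi_E\|_1=o(L^2).$$
Fix $M\ge1$ and divide $S_L$ into equal squares with side in $[M,2M]$. In each of them, cut $E$ so that its area equals the integral of $\tilde m$. The resulting set $E'$ has area $sL^2$, and $\Per(E';S_L)\le\Per(E;S_L)+CL^2/M$. The Poincar\'e inequality on the small squares gives
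$$\|\chi_{E'}-\tilde m\|_{-1}^2\le CM^2\|\chi_{E'}-\tilde m\|_1\le2CM^2\|\chi_E-\tilde m\|_1=o(L^2).$$
We use $E'$ in \eqref{cell}, and let $n\to\infty$ and then $M\to\infty$.

(c) Upper semicontinuity follows from (a). Given $s_n\to s$, choose $L_n\to\infty$ with $e_{L_n}(s_n)-e(s_n)\to0$. Take minimizers $E_n$ and the Neumann solutions of $\Delta u_n=\chi_{E_n}-s_n$. Part (b) with $b_n=\nabla u_n$ gives $e(s)\le\liminf e(s_n)$.

Clearly $e(0)=e(1)=0$. Conversely, suppose $e(s)=0$ and take $s_n=s$ above. By \eqref{avg} on $S_{L_n}$ with $\delta=1$, the function $\langle\chi_{E_n}\rangle_1$ is within $o(L_n^2)$ in $L^1$ of both $\chi_{E_n}$ and $s$. Since $\|\chi_{E_n}-s\|_1=2s(1-s)L_n^2$, we conclude that $s\in\{0,1\}$. \epf

\end{document}
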